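\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Rad}{\hat{\mathfrak R}_{\mathcal S}}
\newcommand{\rS}{\rho_{\mathcal S}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\h}{\mathbf h}
\newcommand{\w}{\mathbf w}
\newcommand{\s}{\mathbf s}
\newcommand{\z}{\mathbf z}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\vv}{\mathbf v}
\newcommand{\W}{\mathbf W}
\newcommand{\U}{\mathbf U}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\sgm}{sgm}
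\DeclareMathOperator{\conv}{conv}

\title{\textbf{Rademacher Complexity of Restricted and Deep Boltzmann Machines}\\
\textsc{matching bounds and a sharp coupling threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boltzmann machines are trained by maximizing a likelihood, and the Rademacher complexity of the log-likelihood controls how well they generalize. In this paper we determine this complexity under $\ell_1$ constraints, with the partition function included and the hidden biases unrestricted. For the restricted Boltzmann machine we improve the bound of Zhang (2015) and obtain the optimal leading constant. We show that on every data set the complexity stays within a constant factor when hidden layers of any depth and width are added, provided that the couplings of each hidden unit to the other hidden units have $\ell_1$ norm at most a fixed $J<4$. The value $4$ is sharp. For every $J>4$, and already with two hidden layers of $m$ units, the worst-case dependence on $m$ jumps from $m$ to $m^{3/2}$, up to logarithmic factors.
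\end{abstract}

\section{Introduction}

The restricted Boltzmann machine (RBM) models binary data through one layer of hidden units that do not interact with each other \citep{Smolensky1986}. A deep Boltzmann machine (DBM) places further hidden layers above the first \citep{Salakhutdinov2009}. Its hidden units do interact, so its likelihood no longer factorizes over them.

\citet{Zhang2015} studied the Rademacher complexity of the RBM log-likelihood. Suppose there are $k$ visible units, $m$ hidden units and $n$ samples, the visible bias has $\ell_1$ norm at most $B$, and the weights of each hidden unit have $\ell_1$ norm at most $W$. The main theorem of that paper states the bound
\begin{equation}\label{old}
m(B+W)\sqrt{\frac{2\ln k}{n}},
\end{equation}
and the paper asks for a tighter bound and for an extension to multilayer machines. The derivation of \eqref{old} counts the visible bias $m$ times. It also assigns complexity zero to the log-partition function and to the hidden biases, although both vary inside the supremum. For $k=1$, for example, \eqref{old} vanishes and the complexity does not. We account for both terms here.

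The unnormalized log-likelihood of an RBM is a network with one hidden layer, so the contraction method of \citet{Bartlett2002} applies to it. Rademacher bounds have since been used for shallow energy-based models \citep{Domingo2021} and for variational training of RBMs \citep{Khoo2026}, and \citet{Goel2020} learn RBMs by writing their conditional distributions as two-layer networks. These works concern shallow models. We are not aware of an earlier depth-independent bound for the exact likelihood of a DBM, or of a lower bound that separates it from the RBM under these norm constraints.

The goal of this paper is to find the correct form of \eqref{old} and the range of machines for which it holds. Let $m$ hidden units be connected to the visible layer, allow any number of further hidden units, and let $J$ bound the $\ell_1$ norm of the couplings of each hidden unit to the others. For $J<4$, Theorem~\ref{thm:main} bounds the complexity by
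\begin{equation}\label{new}
\frac1{\sqrt n}\left(B+\frac{mW}{1-J/4}\right)\left(\sqrt{\frac{\ln (2k)}{2}}+\frac1{1-J/4}\right).
\end{equation}
Its data-dependent form is tight on every data set, up to a factor depending only on $J$. For the RBM, where $J=0$, it replaces $m(B+W)$ by $B+mW$ and halves the leading constant, which is then optimal. For every $J>4$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that a DBM with two hidden layers of width $m$ has worst-case complexity $m^{3/2}/\sqrt n$ up to logarithmic factors, when $n\ge m$ and $k$ is at least a constant multiple of $\ln m$. The condition $J<4$ is that of \citet{Dobrushin1968} for the hidden units \emph{given} the visible ones. It puts no restriction on $W$, so the machine as a whole may be strongly coupled.

\section{Preliminaries}

We begin with the Rademacher complexity. Throughout, $\mathcal S=(\x^{(1)},\dots,\x^{(n)})$ is a data set in $\{0,1\}^k$, with repetitions allowed.

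\begin{definition}
Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. The empirical Rademacher complexity of a class $\cF$ of real functions on $\{0,1\}^k$ is
\[
\Rad(\cF)=\E_\sigma\Big[\sup_{f\in\cF}\frac1n\sum_{i=1}^n\sigma_if(\x^{(i)})\Big].
\]
\end{definition}

We write $\conv\cF$ for the closed convex hull, $\cF+\mathcal G$ for the class of sums, and $\cF+\R$ for the functions that differ from a member of $\cF$ by a constant. A class is \emph{symmetric} if $\cF=-\cF$. We put $\phi(t)=\ln(1+e^t)$ and $\sgm(t)=\phi'(t)=1/(1+e^{-t})$. The next properties are standard \citep[Chapter 26]{Shalev2014}, and we use them freely.

\begin{remark}\label{rem:basic}
For nonempty bounded classes:
\begin{enumerate}
\item $\Rad(\cF+\mathcal G)=\Rad(\cF)+\Rad(\mathcal G)$, $\Rad(a\cF)=|a|\Rad(\cF)$ and $\Rad(\conv\cF)=\Rad(\cF)$. A single function has complexity zero.
\item The constants in an interval of length $2D$ have complexity $\frac Dn\E|\sum_i\sigma_i|\le D/\sqrt n$.
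\item (Contraction.) If $\chi:\R\to\R$ is a fixed $1$-Lipschitz function, then $\Rad(\chi\circ\cF)\le\Rad(\cF)$.
\end{enumerate}
\end{remark}

We also use Khintchine's inequality in the form $\E|\sigma_1+\dots+\sigma_t|\ge\sqrt{t/2}$. We close the section with the model.

\begin{definition}
A Boltzmann machine with visible units $\x\in\{0,1\}^k$ and hidden units $\h\in\{0,1\}^N$ has parameters $\bth=(\vb,\vc,\W,\U)$ and energy
\[
\mathrm{Energy}(\x,\h;\bth)=-\x^\top\vb-\h^\top\vc-\x^\top\W\h-\tfrac12\h^\top\U\h,
\]
where $\U$ is symmetric with zero diagonal. Its log-likelihood is $\ln p_\bth(\x)=F_\bth(\x)-\ln Z_\bth$, where
\[
F_\bth(\x)=\ln\sum_\h e^{-\mathrm{Energy}(\x,\h;\bth)},\qquad Z_\bth=\sum_\x e^{F_\bth(\x)}.
\]
\end{definition}

\begin{definition}\label{def:class}
Let $1\le m\le N$ and $B,W,J\ge0$, and let $\W_j,\U_j$ denote $j$-th columns. The class $\cP$ consists of all functions $\ln p_\bth$ with $\vc\in\R^N$ arbitrary and
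\begin{equation}\label{constraints}
\|\vb\|_1\le B,\qquad \|\W_j\|_1\le W\ \ (j\le m),\qquad \W_j=0\ \ (j>m),\qquad \|\U_j\|_1\le J\ \ (j\le N).
\end{equation}
For $N=2m$, the subclass $\cP_2$ requires in addition that $U_{jl}=0$ unless exactly one of $j,l$ is at most $m$.
\end{definition}

The RBM is the case $N=m$, $J=0$. A DBM of any depth whose first hidden layer has $m$ units is obtained by restricting the support of $\U$. In particular, $\cP_2$ is the class of DBMs with two hidden layers of $m$ units each.

\section{Rademacher Complexity}

In this section we treat $J<4$. We show that the exact conditional log-odds of a hidden unit is a deep sigmoid network, and that the contributions of its layers to the complexity decrease geometrically. We start with linear predictors.

\begin{lemma}\label{lem:linear}
Let $\cL=\{\x\mapsto\w^\top(\x-\frac12\mathbf 1):\|\w\|_1\le1\}$. Its members take values in $[-\frac12,\frac12]$, and
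\[
\rS:=\Rad(\cL)=\frac1n\,\E_\sigma\Big\|\sum_{i=1}^n\sigma_i\big(\x^{(i)}-\tfrac12\mathbf 1\big)\Big\|_\infty
\quad\text{satisfies}\quad
\frac1{\sqrt{8n}}\le\rS\le\sqrt{\frac{\ln(2k)}{2n}}.
\]
\end{lemma}

\begin{proof}
The class $\cL$ is the convex hull of the $2k$ functions $\pm(x_u-\frac12)$, which gives the range and the formula. Each of them has Euclidean norm $\sqrt n/2$ on $\mathcal S$, so Massart's finite class lemma gives the upper bound. Khintchine's inequality for one coordinate gives the lower bound.
\end{proof}

Contraction cannot be applied directly to $\sgm(f+c)$, because the bias $c$ is unbounded. The next lemma replaces the bias by bounded thresholds.

\begin{lemma}\label{lem:clip}
Let $\cH$ be a class with values in $[-D,D]$, and define
\begin{align*}
\cH^\vee&=\{\max(f,a): f\in\cH,\ |a|\le D\},\\
\cH^\square&=\{\min(\max(f,a),a'): f\in\cH,\ -D\le a\le a'\le D\}.
\end{align*}
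Both classes have values in $[-D,D]$, the class $\cH^\square$ is symmetric if $\cH$ is, and
\begin{equation}\label{cliprad}
\Rad(\cH^\vee)\le\Rad(\cH)+\frac D{\sqrt n},\qquad \Rad(\cH^\square)\le\Rad(\cH)+\frac{2D}{\sqrt n}.
\end{equation}
Moreover, every $g\in\cH+\R$ satisfies
\begin{equation}\label{cliprep}
\phi\circ g\in\conv\cH^\vee+\R,\qquad \sgm\circ\, g\in\tfrac14\conv\cH^\square+\R.
\end{equation}
\end{lemma}

\begin{proof}
The range is clear, and symmetry follows by replacing $(f,a,a')$ with $(-f,-a',-a)$. We have $\max(f,a)=\frac12(f+a)+\frac12|f-a|$. By Remark~\ref{rem:basic}, the classes $\{f+a\}$ and $\{|f-a|\}$ each have complexity at most $\Rad(\cH)+D/\sqrt n$. This proves the first inequality in \eqref{cliprad}. Applying the same argument to $\min(f,a')=\frac12(f+a')-\frac12|f-a'|$ with $f\in\cH^\vee$ proves the second.

Now write $g=f+c$ with $f\in\cH$, and let $[t]$ be the point of $[-D,D]$ nearest to $t$. Let $\zeta$ be a random variable with distribution function $\sgm$, and put $a=[\zeta-c]$. For $|t|<D$,
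\[
\frac{d}{dt}\E\max(t,a)=\mathbb P(a<t)=\sgm(t+c).
\]
So $\phi(t+c)-\E\max(t,a)$ is constant on $[-D,D]$, which is the first claim in \eqref{cliprep}.

The function $4\sgm'$ is even and decreases continuously from $1$ to $0$ on $[0,\infty)$. Hence there is a random variable $\zeta'\ge0$ with $\mathbb P(\zeta'>|t|)=4\sgm'(t)$. Put $a=[-c-\zeta']$ and $a'=[-c+\zeta']$. For $|t|<D$,
\[
\frac d{dt}\E\min(\max(t,a),a')=\mathbb P(a<t<a')=\mathbb P(\zeta'>|t+c|)=4\sgm'(t+c),
\]
and the second claim follows in the same way.
\end{proof}

Next we remove hidden units one at a time. Fix $\W$ and $\U$. For $I\subseteq\{1,\dots,N\}$ and $\vc\in\R^N$, let
\[
Y_{I,\vc}(\x)=\sum_{\h\in\{0,1\}^I}\exp\Big(\sum_{j\in I}(\x^\top\W_j+c_j)h_j+\frac12\sum_{j,l\in I}U_{jl}h_jh_l\Big),\qquad Y_{\emptyset,\vc}=1.
\]
For $j\in I$, let $g_{I,\vc,j}(\x)$ be the log-odds of $h_j=1$ under the distribution proportional to these summands. The identity \eqref{recursion} below is a continuous version of the telescoping recursion of \citet{Weitz2006}.

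\begin{lemma}\label{lem:recursion}
For $j\in I$ and $I'=I\setminus\{j\}$,
\begin{align}
\ln Y_{I,\vc}(\x)&=\ln Y_{I',\vc}(\x)+\phi\big(g_{I,\vc,j}(\x)\big),\label{remove}\\
g_{I,\vc,j}(\x)&=\x^\top\W_j+c_j+\sum_{l\in I'}U_{jl}\int_0^1\sgm\big(g_{I',\vc+t\U_j,l}(\x)\big)\,dt.\label{recursion}
\end{align}
\end{lemma}

\begin{proof}
The terms of $Y_{I,\vc}$ with $h_j=0$ sum to $Y_{I',\vc}$. Those with $h_j=1$ sum to $e^{\x^\top\W_j+c_j}Y_{I',\vc+\U_j}$. This gives \eqref{remove}, and also
\[
g_{I,\vc,j}=\x^\top\W_j+c_j+\ln Y_{I',\vc+\U_j}-\ln Y_{I',\vc}.
\]
For $l\in I'$, the derivative of $\ln Y_{I',\vc}$ in $c_l$ is the probability that $h_l=1$, namely $\sgm(g_{I',\vc,l})$. Integrating along the segment from $\vc$ to $\vc+\U_j$ gives \eqref{recursion}.
\end{proof}

We now bound the complexity layer by layer, in the manner of \citet{Bartlett2002}.

\begin{lemma}\label{lem:odds}
Let $\kappa=J/4<1$ and $D=\dfrac{W}{2(1-\kappa)}$. Using this $D$ in Lemma~\ref{lem:clip}, define
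\[
\cH_0=\{0\},\qquad \cH_{r+1}=W\cL+\kappa\conv\cH_r^\square.
\]
Every $\cH_r$ is symmetric, has values in $[-D,D]$, and satisfies
\begin{equation}\label{oddsrad}
\Rad(\cH_r)\le\frac{1}{1-\kappa}\Big(W\rS+\frac{2\kappa D}{\sqrt n}\Big).
\end{equation}
If $\W,\U$ satisfy \eqref{constraints}, then $g_{I,\vc,j}\in\cH_{|I|}+\R$ for all $I$, all $\vc$ and all $j\in I$.
\end{lemma}

\begin{proof}
Symmetry and the range follow by induction, because $W/2+\kappa D=D$. By \eqref{cliprad},
\[
\Rad(\cH_{r+1})\le W\rS+\kappa\Rad(\cH_r)+\frac{2\kappa D}{\sqrt n},
\]
which gives \eqref{oddsrad} by induction.

For the last claim we use induction on $|I|=r+1$. By the induction hypothesis and \eqref{cliprep}, each integrand in \eqref{recursion} lies in $\frac14\conv\cH_r^\square+\R$. This set is convex, and it is closed because it is the sum of a compact set and a line. So it also contains each integral. The set $\conv\cH_r^\square$ is convex and symmetric, and $\sum_l|U_{jl}|\le4\kappa$. Therefore the sum over $l$ lies in $\kappa\conv\cH_r^\square+\R$. This also holds in the base case $r=0$, where the sum is empty. Finally, $\x^\top\W_j+c_j\in W\cL+\R$.
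\end{proof}

\begin{theorem}\label{thm:main}
Let $\cP$ be the class of Definition~\ref{def:class}, with $\kappa=J/4<1$ and any number $N\ge m$ of hidden units. For every data set $\mathcal S$ of $n$ samples,
\begin{equation}\label{main}
(B+mW)\rS\ \le\ \Rad(\cP)\ \le\ \Big(B+\frac{mW}{1-\kappa}\Big)\rS+\frac1{\sqrt n}\Big(\frac B2+\frac{mW}{(1-\kappa)^2}\Big).
\end{equation}
The upper bound is at most \eqref{new}, and is at most $4(1-\kappa)^{-2}$ times the lower bound.
\end{theorem}

\begin{proof}
Let $I_j=\{j,\dots,N\}$. Applying \eqref{remove} $m$ times gives
\[
F_\bth(\x)=\x^\top\vb+\sum_{j=1}^m\phi\big(g_{I_j,\vc,j}(\x)\big)+\ln Y_{I_{m+1},\vc}(\x).
\]
The last term does not depend on $\x$, since $\W_j=0$ for $j>m$. By Lemma~\ref{lem:odds} and \eqref{cliprep}, $F_\bth$ therefore differs by a constant from some
\[
\psi\in\mathcal G:=B\cL+\sum_{j=1}^m\conv\cH_{N-j+1}^\vee,\qquad\text{and}\qquad |\psi|\le B/2+mD.
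\]
That constant cancels in the normalization, so
\[
\ln p_\bth(\x)=\psi(\x)-k\ln2-\ln\Big(2^{-k}\sum_{\x'}e^{\psi(\x')}\Big).
\]
The last term is a constant of absolute value at most $B/2+mD$, and $k\ln 2$ does not depend on $\bth$. By Remark~\ref{rem:basic}, \eqref{cliprad} and \eqref{oddsrad},
\begin{align*}
\Rad(\cP)&\le\Rad(\mathcal G)+\frac{B/2+mD}{\sqrt n}\\
&\le B\rS+\frac m{1-\kappa}\Big(W\rS+\frac{2\kappa D}{\sqrt n}\Big)+\frac{mD}{\sqrt n}+\frac{B/2+mD}{\sqrt n}\\
&=\Big(B+\frac{mW}{1-\kappa}\Big)\rS+\frac1{\sqrt n}\Big(\frac B2+\frac{2mD}{1-\kappa}\Big).
\end{align*}
Substituting $D$ gives the upper bound.

For the lower bound let $\Lambda=B+mW$. Choose a coordinate $u$ and a sign, and take $\U=0$, $\vb=\pm B\mathbf e_u$ and $\W_j=\pm W\mathbf e_u$ for $j\le m$. As $c_1,\dots,c_m\to\infty$,
\[
\ln p_\bth(\x)\longrightarrow\pm\Lambda\big(x_u-\tfrac12\big)-\ln\cosh(\Lambda/2)-k\ln2.
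\]
The constant is the same for all $2k$ choices, so these limits form a class of complexity $\Lambda\rS$. They lie in the closure of $\cP$, which proves the lower bound. The last sentence of the theorem follows from the two inequalities of Lemma~\ref{lem:linear} and $1+\sqrt8<4$.
\end{proof}

\begin{corollary}\label{cor:rbm}
For the restricted Boltzmann machine and every data set,
\begin{equation}\label{rbm}
(B+mW)\rS\le\Rad(\cP)\le(B+mW)\Big(\rS+\frac1{\sqrt n}\Big)\le\frac{B+mW}{\sqrt n}\Big(\sqrt{\frac{\ln(2k)}2}+1\Big).
\end{equation}
The last expression is at most \eqref{old} for all $k\ge14$. For each $\varepsilon>0$ and all large $k$, there are data sets on which $\Rad(\cP)$ is at least $1-\varepsilon$ times that expression.
\end{corollary}

\begin{proof}
Take $J=0$ in Theorem~\ref{thm:main}. The function $\sqrt{2\ln k}-\sqrt{\ln(2k)/2}$ is increasing and exceeds $1$ at $k=14$, which gives the comparison. For the last claim, let $\mathcal S$ consist of $t$ copies of $\{0,1\}^k$. The vector $\frac2{\sqrt n}\sum_i\sigma_i(\x^{(i)}-\frac12\mathbf 1)$ has identity covariance, and as $t\to\infty$ it converges in law to a standard Gaussian vector $\mathbf g$. Its second moments are bounded, so $\sqrt n\,\rS\to\frac12\E\|\mathbf g\|_\infty$. As $k\to\infty$, this limit is $(1+o(1))\sqrt{(\ln k)/2}$.
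\end{proof}

\section{Rademacher Complexity with Strong Couplings}

For $J>4$, a group of hidden units can hold one bit reliably. We use such groups to store a table of $m/\mathrm{polylog}\,m$ bits in the hidden biases, so that the input selects one entry and that entry moves the log-likelihood by order $m$. An ordinary lookup circuit is not enough, since the machine could violate its output gate at constant cost. We need the lookup to be robust, and we obtain this from two published results. Circuits are Boolean with fan-in two, and their size includes their inputs.

\begin{remark}[Codes; \citealp{Spielman1996}]\label{rem:code}
There are absolute constants $C_0\ge1$ and $\delta_0>0$ such that for every $d\ge1$ there is a map $E_d:\{0,1\}^d\to\{0,1\}^{d'}$ with the following properties. Its length $d'$ and its circuit size are at most $C_0d$. The encodings of distinct messages differ in at least $\delta_0d$ positions. The first $d$ bits of an encoding are the message.
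\end{remark}

Padding the message gives every length $d$, and prepending the message gives the last property. The second result is the existence of probabilistically checkable proofs of proximity of quasilinear size. It is due to \citet{Dinur2007}, building on \citet{BenSasson2008}; see also \citet{Goldreich2007}. We state it with the constant-size alphabet written in binary.

\begin{remark}[Proofs of proximity]\label{rem:pcp}
For every $\alpha>0$ there are constants $q,C_\alpha\ge1$ and $\delta_\alpha>0$ such that the following holds. For each circuit of size $t\ge3$ with input $\z$ there is a nonempty list of at most $C_\alpha t(\ln t)^{C_\alpha}$ constraints on $\z$ and auxiliary bits $\pi$, each depending on at most $q$ bits. If the circuit accepts $\z$, then some $\pi$ satisfies all constraints. If $\z$ differs from every accepted input in at least an $\alpha$ fraction of its positions, then every $\pi$ violates at least a $\delta_\alpha$ fraction of the constraints.
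\end{remark}

We first express the lookup as the maximum of a quadratic function. Call a function of $\x\in\{0,1\}^k$ and $M$ spins $\s\in\{-1,1\}^M$ \emph{$K$-bounded} if it has the form
\begin{equation}\label{quad}
Q(\x,\s)=\sum_{a=1}^M(\x^\top\vv_a+\gamma_a)s_a+\sum_{a<a'}P_{aa'}s_as_{a'},
\end{equation}
where $P$ is symmetric with zero diagonal and $\|\vv_a\|_1+|\gamma_a|+\sum_{a'}|P_{aa'}|\le K$ for all $a$. Circuits were embedded in Markov random fields with hidden nodes by \citet{Bogdanov2008}. Splitting a variable into copies, as we do below, is the degree reduction of \citet{Papadimitriou1991}, with a weighted clique in place of an expander.

\begin{lemma}\label{lem:table}
There are absolute constants $C_1,K\ge1$ and $\delta\in(0,1]$ such that the following holds. Let $d=2^r$ with $r\ge2$, let $k\ge C_1r$, and let $M\ge C_1dr^{C_1}$. Then there are distinct points $\x_1,\dots,\x_d\in\{0,1\}^k$, $K$-bounded functions $Q_\tau$ on $M$ spins indexed by $\tau\in\{0,1\}^d$, and numbers $u_i,u'_\tau$, such that $f_\tau(i)=\max_\s Q_\tau(\x_i,\s)+u_i+u'_\tau$ satisfies
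\begin{equation}\label{gap}
f_\tau(i)=0\ \text{ if }\tau_i=1,\qquad -M\le f_\tau(i)\le-\delta M\ \text{ if }\tau_i=0.
\end{equation}
Only the coefficients $\gamma_a$ of $Q_\tau$ depend on $\tau$.
\end{lemma}

\begin{proof}
\emph{The constraints.} Identify the indices $i\le d$ with strings of $r$ bits. Let $\x_i$ be $E_r(i)$ padded with zeros to length $k$. Let $\z(\tau,i)$ consist of $E_d(\tau)$ followed by $\lceil d/r\rceil$ copies of $E_r(i)$. These words have length at most $3C_0d$, and any two of them differ in at least $\delta_0d$ positions.

A circuit of size $O(d)$ accepts exactly the words $\z(\tau,i)$ with $\tau_i=1$. It reads $\tau$ and $i$ from the message positions, recomputes $\z(\tau,i)$, compares the result with its input, and selects $\tau_i$ by a binary tree of multiplexers. Apply Remark~\ref{rem:pcp} with $\alpha=\delta_0/(3C_0)$, and put $C_q=2^q(q+1)$. If $C_1$ is large enough, the list has at most $M/C_q$ constraints. Repeat the whole list until its length $T$ satisfies $M/(2C_q)\le T\le M/C_q$. Let $V(\z)$ be the largest number of constraints that any $\pi$ satisfies. Then
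\begin{equation}\label{value}
V(\z(\tau,i))=T\ \text{ if }\tau_i=1,\qquad 0\le V(\z(\tau,i))\le(1-\delta_\alpha)T\ \text{ if }\tau_i=0.
\end{equation}

\emph{The quadratic function.} Write the indicator of each constraint as a sum of at most $2^q$ mutually exclusive conjunctions, each with at most $q$ literals. Introduce a spin $s_e$ for each conjunction $e$. For each occurrence of an auxiliary bit in a conjunction, introduce a separate spin $s$, called a copy, and replace that occurrence by $(1+s)/2$. This uses at most $C_qT\le M$ spins, and the remaining spins get zero coefficients. Let $D_v$ be the number of copies of the auxiliary bit $v$, ignoring bits that never occur. Define
\[
A(\z,\s)=\sum_e\frac{1+s_e}2\big(1-\#\{\text{false literals in }e\}\big)
-\sum_v\frac1{D_v}\sum_{\substack{a<a'\\ \text{copies of }v}}(1-s_as_{a'}).
\]

We claim that $\max_\s A(\z,\s)=V(\z)$. To attain $V(\z)$, set all copies according to an optimal $\pi$, and set $s_e=1$ exactly for the true conjunctions. Conversely, for any $\s$ the first sum is at most the number of conjunctions that its copies make true. Suppose that $t_v\le D_v/2$ copies of $v$ take the minority value. Switching all minority copies falsifies at most $\sum_vt_v$ conjunctions and yields a consistent assignment. So the first sum is at most $V(\z)+\sum_vt_v$. The penalty for $v$ equals $2t_v(D_v-t_v)/D_v\ge t_v$, and the claim follows.

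The monomials of $A$ have the forms $1$, $z_l$, $s_a$, $z_ls_a$ and $s_as_{a'}$. The coefficients in the term of one conjunction have total absolute value at most $1+2q$, and each spin occurs in at most one such term. The penalty monomials containing a given spin have total absolute coefficient at most $1$. Now substitute $E_d(\tau)$ for the first part of $\z$, and the appropriate coordinates of $\x$ for the rest. The monomials containing a spin form a function $Q_\tau$ that is $K$-bounded with $K=2q+2$, and in which only the $\gamma_a$ depend on $\tau$. The other monomials are affine in $\z$, so at $\z(\tau,i)$ they sum to a function of $i$ plus a function of $\tau$. We can therefore choose $u_i,u'_\tau$ so that $f_\tau(i)=V(\z(\tau,i))-T$. Then \eqref{value} gives \eqref{gap} with $\delta=\delta_\alpha/(2C_q)$.
\end{proof}

The constant $K$ may be large, whereas $J-4$ and $W$ may be arbitrarily small. We therefore replace each spin by a block of hidden units with two phases. Using the phases of a gadget as spins is an idea from the hardness of approximate counting \citep{Sly2010}. Mean-field gadgets were used in that setting by \citet{Galanis2024}.

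\begin{lemma}\label{lem:simulate}
Fix $J>4$, $W>0$, $K\ge1$ and $\eta>0$. There are an integer $R\ge1$ and a number $\lambda>0$, independent of $k$ and $M$, such that the following holds. For every $K$-bounded $Q$ on $M$ spins there is a DBM with two hidden layers of $RM$ units each, with $\vb=0$, $\|\W_j\|_1\le W$ and $\|\U_j\|_1\le J$, for which
\begin{equation}\label{simulate}
\big|F_\bth(\x)-\lambda\max_\s Q(\x,\s)-\x^\top\w-w_0\big|\le\lambda\eta M\qquad\text{for all }\x\in\{0,1\}^k,
\end{equation}
with some $\w\in\R^k$ and $w_0\in\R$. The quantities $\W$, $\U$ and $\w$ do not depend on the $\gamma_a$.
\end{lemma}

\begin{proof}
\emph{One block.} Fix $1<\beta<J/4$. Let $H(\mu)$ be the entropy, in nats, of a random sign with mean $\mu$, and put
\[
G(\mu,\nu)=\beta\mu\nu+H(\mu)+H(\nu),\qquad (\mu,\nu)\in[-1,1]^2.
\]
The even function $\beta\mu^2/2+H(\mu)$ has derivative $\beta\mu-\operatorname{artanh}\mu$. Since $\beta>1$, it has exactly two maximizers $\pm\mu_*$, with $0<\mu_*<1$. Also $\mu\nu\le(\mu^2+\nu^2)/2$, with equality only if $\mu=\nu$. Hence $G$ attains its maximum $G_*$ exactly at $\pm(\mu_*,\mu_*)$. Let $\Delta(\mu,\nu)\le4$ be the $\ell_1$ distance to the nearer of these two points, and let $K'=K/\mu_*^2$. Choose $\varepsilon>0$ so small that
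\begin{equation}\label{eps}
4(\beta+\varepsilon K')\le J,\qquad 2\varepsilon K'\le W,\qquad G+\varepsilon K'\Delta\le G_*+\varepsilon\eta/2\ \text{ on }[-1,1]^2.
\end{equation}
The last condition is automatic where $K'\Delta<\eta/2$. On the remaining compact set $G_*-G$ is bounded away from zero, so the condition holds there for small $\varepsilon$.

\emph{All blocks.} For $\bm\mu,\bm\nu\in[-1,1]^M$ and fixed $\x$, define
\begin{align*}
L(\bm\mu,\bm\nu)&=\frac1{\mu_*}\sum_a(\x^\top\vv_a+\gamma_a)\mu_a+\frac1{\mu_*^2}\sum_{a<a'}P_{aa'}\mu_a\nu_{a'},\\
\Psi(\bm\mu,\bm\nu)&=\sum_aG(\mu_a,\nu_a)+\varepsilon L(\bm\mu,\bm\nu).
\end{align*}
Every partial derivative of $L$ is at most $K'$ in absolute value, and $L(\mu_*\s,\mu_*\s)=Q(\x,\s)$. Put $\Psi_*=MG_*+\varepsilon\max_\s Q(\x,\s)$. Rounding each pair $(\mu_a,\nu_a)$ to the nearer maximizer shows that $L\le\max_\s Q(\x,\s)+K'\sum_a\Delta(\mu_a,\nu_a)$. By \eqref{eps},
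\begin{equation}\label{psiup}
\Psi\le\Psi_*+\varepsilon\eta M/2\quad\text{everywhere}.
\end{equation}
Let $\bar\mu$ be a point of the grid $\{-1,-1+2/R,\dots,1\}$ nearest to $\mu_*$. Choose $R$ so large that
\begin{equation}\label{chooseR}
G_*-G(\bar\mu,\bar\mu)+2\varepsilon K'|\bar\mu-\mu_*|\le\varepsilon\eta/2,\qquad 2\ln(R+1)\le R\varepsilon\eta/2.
\end{equation}
For a maximizing $\s$, the grid point $(\bar\mu\s,\bar\mu\s)$ then satisfies
\begin{equation}\label{psilow}
\Psi(\bar\mu\s,\bar\mu\s)\ge\Psi_*-\varepsilon\eta M/2.
\end{equation}

\emph{The machine.} Divide each hidden layer into $M$ blocks of $R$ units, and write $\xi_j=2h_j-1$. Let $\mu_a$ and $\nu_a$ be the averages of $\xi$ over block $a$ of the first and the second layer, respectively. Set
\[
\mathcal E(\x,\h)=R\Big(\beta\sum_a\mu_a\nu_a+\varepsilon L(\bm\mu,\bm\nu)\Big).
\]
For a grid value $\mu$, the number of sign vectors of length $R$ with average $\mu$ lies between $e^{RH(\mu)}/(R+1)$ and $e^{RH(\mu)}$. There are $(R+1)^{2M}$ grid points $(\bm\mu,\bm\nu)$. Hence $\ln\sum_\h e^{\mathcal E}$ is within $2M\ln(R+1)$ of the maximum of $R\Psi$ over the grid. With $\lambda=R\varepsilon$, inequalities \eqref{psiup}--\eqref{psilow} give
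\begin{equation}\label{laplace}
\Big|\ln\sum_\h e^{\mathcal E(\x,\h)}-RMG_*-\lambda\max_\s Q(\x,\s)\Big|\le\lambda\eta M.
\end{equation}

In $\mathcal E$, a first-layer sign in block $a$ and a second-layer sign in block $a'$ have coupling $\beta/R$ if $a=a'$, and coupling $\varepsilon P_{aa'}/(R\mu_*^2)$ if $a<a'$. There are no other couplings between signs. So the couplings of any one sign have total absolute value at most $\beta+\varepsilon K'$. Substituting $\xi=2h-1$ multiplies them by $4$, and gives a first-layer unit in block $a$ the visible weights $2\varepsilon\vv_a/\mu_*$. The norm constraints now follow from \eqref{eps}. The other terms produced by the substitution are hidden biases, a constant, and $-\x^\top\w$ with $\w=(\lambda/\mu_*)\sum_a\vv_a$. Thus $\mathcal E=-\mathrm{Energy}-\x^\top\w+\text{const}$ for a machine with $\vb=0$, and \eqref{laplace} becomes \eqref{simulate}.
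\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_2$ such that for every $J>4$ and $W>0$ there are $c_0>0$ and $m_0$ with the following property. For all $B\ge0$, all $m,n\ge m_0$ and all $k\ge C_2\ln m$, some data set $\mathcal S$ of $n$ samples has
\[
\Rad(\cP_2)\ge c_0\,m\,\min\Big\{1,\sqrt{\frac{m}{n(\ln m)^{C_2}}}\Big\}.
\]
This already holds for a subclass in which the weights are fixed and only the hidden biases vary.
\end{theorem}

\begin{proof}
Take $C_1,K,\delta$ from Lemma~\ref{lem:table}, and take $R,\lambda$ from Lemma~\ref{lem:simulate} with $\eta=\delta/4$. Let $C_2=2C_1$ and $M=\lfloor m/R\rfloor$. Let $d=2^r$ be the largest power of two not exceeding $\min\{n,m/(\ln m)^{C_2}\}$. Since $r\le2\ln m$, the hypotheses of Lemma~\ref{lem:table} hold when $m_0$ is large.

Apply Lemma~\ref{lem:simulate} to each $Q_\tau$. Add isolated hidden units until both layers have $m$ units, which does not change the visible distribution $p_\tau$. Then $\ln p_\tau\in\cP_2$, and only the hidden biases depend on $\tau$. Put $\omega=\lambda\delta M/4$. Because $\w$ in \eqref{simulate} does not depend on $\tau$, there are numbers $y_i$ and $y'_\tau$ such that
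\begin{equation}\label{decomp}
\ln p_\tau(\x_i)=\tilde f_\tau(i)+y_i+y'_\tau,\qquad\text{where}\quad |\tilde f_\tau(i)-\lambda f_\tau(i)-2\omega|\le\omega.
\end{equation}
The log-partition function is included in $y'_\tau$. By \eqref{gap}, $\tilde f_\tau(i)\ge\omega$ if $\tau_i=1$, and $\tilde f_\tau(i)\le-\omega$ if $\tau_i=0$. In both cases $|\tilde f_\tau(i)|\le\lambda M$.

Since $\vb=0$, we have $|F_\bth(\x)-F_\bth(\x')|\le mW$ for all $\x,\x'$, and hence $|\ln p_\tau+k\ln2|\le mW$. Taking $i=1$ in \eqref{decomp} shows that all the $y'_\tau$ lie in one interval of length $2(mW+\lambda M)$.

Let $\mathcal S$ consist of the points $\x_i$, each repeated at least $\lfloor n/d\rfloor\ge n/(2d)$ times. Let $X_i$ be the sum of the signs $\sigma$ attached to the copies of $\x_i$. Khintchine's inequality gives $\E|X_i|\ge\frac12\sqrt{n/d}$. Choosing $\tau_i=1$ exactly when $X_i\ge0$, we obtain
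\[
\frac1n\,\E\max_\tau\sum_{i=1}^dX_i\tilde f_\tau(i)\ge\frac\omega n\sum_{i=1}^d\E|X_i|\ge\frac\omega2\sqrt{\frac dn}.
\]
By \eqref{decomp} and Remark~\ref{rem:basic},
\[
\Rad(\cP_2)\ge\Rad(\{\ln p_\tau\}_\tau)\ge\frac{\lambda\delta M}{8}\sqrt{\frac dn}-\frac{mW+\lambda M}{\sqrt n}.
\]
For large $m_0$ we have $M\ge m/(2R)$, and $d$ is so large that the second term is at most half of the first. The theorem follows from $d\ge\frac12\min\{n,m/(\ln m)^{C_2}\}$.
\end{proof}

The exponent $3/2$ cannot be increased. This follows from Maurey's sampling argument \citep{Pisier1981}, applied simultaneously to all hidden states.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for all $B,W,J\ge0$, all $N\ge m$ and every data set,
\[
\Rad(\cP)\le C(1+B+W+J)\,\frac{N^{3/2}\ln^3(2knN)}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Write $\ell=\ln(2knN)$, and let $C$ denote absolute constants. We first truncate the hidden biases at $A=W+J+\ln(2n)$. The derivative $\partial F_\bth/\partial c_j=\mathbb P(h_j=1\mid\x)$ is at most $e^{c_j+W+J}$ and at least $1-e^{-c_j+W+J}$, whatever the other biases are. By integration, moving $c_j$ to the nearest point of $[-A,A]$ changes $F_\bth$ by a constant plus a function bounded by $1/(2n)$. Doing so for every $j$ changes $\ln p_\bth$ by at most $N/n$.

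After truncation, regard $\bth$ as a vector of $p\le(k+N)^2$ free parameters. Then $\|\bth\|_1\le\Gamma:=B+N(W+J+A)$, and $-\mathrm{Energy}=\bth^\top\Phi(\x,\h)$ for a fixed map $\Phi$ into $\{0,1\}^p$. Both $F_\bth-N\ln2$ and $\ln Z_\bth-(k+N)\ln2$ lie in $[-\Gamma,\Gamma]$. If $\cF$ is the class of the functions $F_\bth-N\ln2$ with truncated biases, then
\begin{equation}\label{reduce}
\Rad(\cP)\le\Rad(\cF)+\Gamma/\sqrt n+N/n.
\end{equation}

Fix $0<\varepsilon\le\Gamma$ and let $t=\lceil2\Gamma^2\varepsilon^{-2}\ln(4n2^N)\rceil$. The vector $\bth$ is the mean of a distribution on $\{0,\pm\Gamma\mathbf e_1,\dots,\pm\Gamma\mathbf e_p\}$. Let $\bth'$ be the average of $t$ independent draws from it. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|(\bth'-\bth)^\top\Phi(\x^{(i)},\h)|\le\varepsilon$ for all $n2^N$ pairs $(i,\h)$. In that case $|F_{\bth'}-F_\bth|\le\varepsilon$ on $\mathcal S$. There are at most $(2p+1)^t$ possible vectors $\bth'$. So the $\varepsilon$-covering number $\mathcal N(\varepsilon)$ of $\cF$ in the maximum norm on $\mathcal S$ satisfies $\ln\mathcal N(\varepsilon)\le C\Gamma^2N\ell^2/\varepsilon^2$. Dudley's entropy bound, truncated at $\Gamma/\sqrt n$ \citep{Srebro2010}, gives
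\[
\Rad(\cF)\le\frac{C\Gamma}{\sqrt n}+\frac C{\sqrt n}\int_{\Gamma/\sqrt n}^\Gamma\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon\le\frac{C\Gamma\sqrt N\,\ell^2}{\sqrt n}.
\]
Since $\Gamma\le C(1+B+W+J)N\ell$, the theorem follows from \eqref{reduce}.
\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $B\ge0$, $W>0$ and $J\ge0$. Let $\mathfrak R^*$ be the maximum of $\Rad(\cP_2)$ over data sets of $n$ samples.
\begin{enumerate}
\item If $m\to\infty$ with $n\ge m$, $k\ge C_2\ln m$ and $\ln(kn)=m^{o(1)}$, then
\[
\sqrt n\,\mathfrak R^*=\begin{cases}m^{1+o(1)}&\text{if }J<4,\\ m^{3/2+o(1)}&\text{if }J>4.\end{cases}
\]
\item The following statement holds if and only if $J\le4$: for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\mathfrak R^*\le\varepsilon m$ for all $k$, all $m$ and all $n\ge C_\varepsilon\ln(2k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $J<4$, part 1 follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:linear}. The lower bound there uses $\U=0$, so it applies to $\cP_2$. For $J>4$, part 1 follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} with $N=2m$.

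For part 2, first let $J\le4$ and $\eta=\min(\varepsilon,1)/16$. Multiplying $\U$ by $1-\eta$ changes the energy by at most $\eta NJ/2\le4\eta m$, and so changes $\ln p_\bth$ by at most $8\eta m$. Theorem~\ref{thm:main} with $\kappa=1-\eta$ gives
\[
\frac{\mathfrak R^*}{m}\le\frac\varepsilon2+\frac{B+W/\eta}{\sqrt n}\Big(\sqrt{\frac{\ln(2k)}2}+\frac1\eta\Big).
\]
This is at most $\varepsilon$ when $C_\varepsilon$ is large. If $J>4$, take $k=m$ and $n=\lfloor m/(\ln m)^{C_2}\rfloor$. Then $n/\ln(2k)\to\infty$ as $m\to\infty$, while Theorem~\ref{thm:lower} gives $\mathfrak R^*\ge c_0m$.
\end{proof}

\section{Future Direction}

At the critical value $J=4$, Corollary~\ref{cor:threshold} gives convergence of $\mathfrak R^*/m$ uniformly in $m$, but not the exact rate. What is that rate, and what is the best dependence on $4-J$ in Theorem~\ref{thm:main}? Can the logarithmic gap between Theorems~\ref{thm:lower} and~\ref{thm:upper} be closed? Is there a similar threshold for deep belief networks, or for the contrastive divergence approximation of the likelihood as its number of steps grows?

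\end{document}
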